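\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GLS}{GL\text{-}S}
\newcommand{\GLMS}{GL\text{-}MS}
\newcommand{\wm}{w_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{General Lotto Games with Scouts:\\ The Value of the Multistage Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multistage General Lotto game with Scouts, Blue and Red divide budgets $B$ and $R$ over fields of total worth $1$. On each field they then play a Lotto game in which Blue may detect Red's allocation. Brethouwer, van Ginkel and Lindelauf gave a lower bound $L$ and an upper bound $U$ on the value $V$, which can be $1/4$ apart. We characterise $V$ and optimal strategies for all parameters by an eigenvalue minimisation. We then prove
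\[
L\le V\le L+\min\Big\{\frac{\wm}{4},\ \frac{B}{2R}\,\wm^2\Big\},
\]
where $\wm$ is the largest worth of a field, and we construct examples showing that neither constant can be improved. Deciding whether $V=L$ is NP-hard. Up to the error term above, detection probabilities beyond $2-\sqrt2$ add nothing, and perfect scouting is worth exactly a doubling of Blue's budget.
\end{abstract}

\section{Introduction}
In the Colonel Blotto game of Borel (1921), two players spread their resources over several fields, and each field goes to the larger force. The General Lotto game of Hart (2008) asks only that the budgets are respected on average. Brethouwer, van Ginkel and Lindelauf (2024) added scouts to this game: with probability $u$, Blue sees Red's allocation before choosing his own. They solved the game on a single field and used the solution to weigh information against strength.

They also introduced a multistage game, in which both players first divide their budgets over $n$ fields and then play the game with scouts on every field. Its payoff is not convex in Red's division, and this game was left unsolved. They obtained an upper bound from a deterministic strategy for Red, and a lower bound by convexifying the payoff. The bounds agree for some parameters, but they can be far apart. With equal budgets and perfect scouts, they say only that Blue's share lies between $3/4$ and $1$.

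We address two questions. First, what is the value of the multistage game, and by how much can each of the two bounds be improved? Second, does the trade-off between information and strength found on one field survive when there are many?

\subsubsection*{Relevant literature}
To our knowledge, the bounds of Brethouwer et al.\ (2024) have remained the best known for the multistage game. D\'iaz-Garc\'ia, Paarporn and Marden (2024) solve a single-field game in which the scout is replaced by a threshold sensor. Chandan et al.\ (2022) study a different two-stage Lotto game, with public pre-allocations. Afiouni et al.\ (2025) consider Blotto games with a matrix game on each field. For continuous resources they show that equilibria with deterministic divisions need not exist, and they leave randomised divisions open. The complexity of other Blotto variants is studied by Bichler and Ghosh (2026) and by Pollatos and Kontogiannis (2026). Paarporn and Marden (2026) survey the area.

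Three earlier ideas enter our proofs. One is the theorem of Bohnenblust, Karlin and Shapley (1950) on games that are concave for one player. Another is the square-root rule for dividing a budget between Lotto games, which appears in Kovenock and Roberson (2012). The last is the Shapley--Folkman principle that convexifying a separable problem costs no more than a few of its terms (Aubin and Ekeland, 1976). That principle gives an error proportional to the largest worth of a field. We use the structure of the scouting game to obtain its square, with the best constant.

\subsubsection*{Main contributions and results}
We show that the multistage game always has a value, which is the minimum of a linear term plus a largest eigenvalue. Blue has an optimal deterministic division, and Red has an optimal mixture of at most $n$ divisions (Theorem~\ref{thm:value}). We make the value explicit for identical fields, and for arbitrary worths when budgets are equal and scouts are perfect. The latter formula shows that computing the value exactly is NP-hard.

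Our main result determines how far the known bounds can be improved in terms of the largest worth $\wm$ (Theorem~\ref{thm:main}). The lower bound is within $\min\{\wm/4,\,B\wm^2/(2R)\}$ of the value, and both constants are optimal. The upper bound can be too large by $1/4$, however small the fields are. For ten fields of equal worth and equal budgets, the uncertainty about the value drops from as much as $1/4$ to at most $1/200$. Up to an error of the same form, we then solve the weapons mix problem with a separate detection probability for each field, when scouting costs are linear and proportional to worth.

\subsubsection*{Overview of the paper}
Section~\ref{sec:model} recalls the model and the known bounds. Section~\ref{sec:value} derives the value, and Section~\ref{sec:bounds} proves the sharp bounds. Section~\ref{sec:measure} compares information with strength. Section~\ref{sec:interpretation} interprets the results, and Section~\ref{sec:discussion} discusses their limits.

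\section{Model, notation and assumptions}\label{sec:model}

\subsection{General Lotto with Scouts}
In the single-field game $\GLS(B,R,u)$, Red allocates a random amount with mean at most $R$. Blue observes this amount with probability $u$ and then makes his own allocation. His expected spending must be at most $B$ against every strategy of Red. The larger allocation wins, and ties go to Blue. We need only the value of this game, which is Blue's winning probability under optimal play.

\begin{theorem}[Brethouwer et al., 2024, Theorem 2]
The value of $\GLS(B,R,u)$ is $f_u(B/R)$, where
\[
f_u(z)=\begin{cases}
z & 0\le z\le u,\\
(u+z)/2 & u\le z\le 1,\\
1-\dfrac{(1-u)^2}{2(z-u)} & z>1.
\end{cases}
\]
\end{theorem}

\subsection{The multistage game}
The game $\GLMS$ has budgets $B,R>0$ and $n\ge1$ fields. Field $i$ has worth $w_i>0$ and detection probability $u_i\in[0,1]$, with $\sum_iw_i=1$. The players simultaneously choose divisions $\underline B,\underline R\in\R^n_{\ge0}$ with sums $B$ and $R$, and they may randomise. Then $\GLS(B_i,R_i,u_i)$ is played on field $i$. Blue therefore maximises, and Red minimises, the expectation of
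\[
H(\underline B,\underline R)=\sum_{i=1}^n w_if_{u_i}(B_i/R_i).
\]
In line with the tie rule, a field with $R_i=0$ contributes $w_i$. Throughout we write
\[
x=\frac BR,\qquad \wm=\max_iw_i,\qquad \kappa=\frac1{\sqrt2},\qquad \hat u=2-\sqrt2 .
\]

\subsection{The known bounds}
For a detection probability $u$, put
\[
\bar u=\min\{u,\hat u\},\qquad s_1=\kappa(2-\bar u),\qquad s_2=\bar u/\hat u,
\]
so that $s_2\le1\le s_1$. Define $f_u^\dag$ by Table~\ref{tab:dag}. The bounds of Brethouwer et al.\ (2024, Sections 4.3 and 4.4) are
\[
L=\sum_iw_if^\dag_{u_i}(x)\qquad\text{and}\qquad U=\sum_iw_if_{u_i}(x).
\]
In their notation, $w_if_{u_i}=\phi_i$ and $w_if^\dag_{u_i}=\phi_i^\dag$. Both bounds also follow from the arguments below.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c||c|c}
 & $f_u^\dag(x)$ & $\theta^*_u(x)$\\ \hline\hline
$0<x\le s_2/2$ & $x$ & $1$\\ \hline
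$s_2/2\le x\le\kappa s_2$ & $s_2-s_2^2/(4x)$ & $s_2/(2x)$\\ \hline
$\kappa s_2\le x\le\kappa s_1$ & $(\bar u+x)/2$ & $\kappa$\\ \hline
$\kappa s_1\le x$ & $1-s_1^2/(4x)$ & $s_1/(2x)$
\end{tabular}
\caption{The function $f_u^\dag$ for $x>0$. The last column is used from Section~\ref{sec:bounds} onwards.}
\label{tab:dag}
\end{table}

\section{The multistage game: exact value}\label{sec:value}
We first write $f_u$ as a minimum of affine functions. This gives a guarantee for each player, and Theorem~\ref{thm:value} shows that the two guarantees meet.

\subsection{Red's postures}
Let $\Theta=[0,\kappa]\cup\{1\}$. We call its elements \emph{postures}, and define
\[
a_u(\theta)=1-\sqrt2(1-u)\theta-u\theta^2\quad(0\le\theta\le\kappa),\qquad a_u(1)=0 .
\]
In particular $a_u(0)=1$ and $a_u(\kappa)=u/2$.

\begin{lemma}\label{lem:posture}
For all $z\ge0$ we have $f_u(z)=\min_{\theta\in\Theta}\,[a_u(\theta)+z\theta^2]$.
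\end{lemma}
\begin{proof}
The posture $1$ gives $z$. On $[0,\kappa]$ the expression equals $1-\sqrt2(1-u)\theta+(z-u)\theta^2$. If $z\le1$, this is non-increasing on $[0,\kappa]$, so its minimum is $(u+z)/2$. That number is at least $z$ exactly when $z\le u$. If $z>1$, the minimum is attained at $\theta=\kappa(1-u)/(z-u)$ and equals $1-(1-u)^2/(2(z-u))$, which is less than $z$.
\end{proof}

The postures correspond to Red's optimal strategies on a single field. In posture $1$ she plays deterministically, and in posture $\kappa$ she plays a uniform distribution. In posture $q\kappa$ she contests the field only with probability $q$.

We describe a division of Blue by the unit vector $v\in\R^n_{\ge0}$ with $B_i=Bv_i^2$. For $\theta\in\Theta^n$ we put
\[
A(\theta)=\sum_iw_ia_{u_i}(\theta_i),\qquad g(\theta)=(\sqrt{w_i}\,\theta_i)_{i=1}^n,\qquad F(v,\theta)=A(\theta)+x\ip v{g(\theta)}^2 .
\]
We write $g$ for $g(\theta)$ when $\theta$ is clear.

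\subsection{Guarantees for Blue and Red}

\begin{lemma}\label{lem:blue}
The payoff $G(v)=\inf_{\underline R}H(\underline B,\underline R)$ that Blue guarantees with $v$ equals $\min_{\theta\in\Theta^n}F(v,\theta)$. If all $u_i=1$, the minimum may be taken over $\{0,1\}^n$.
\end{lemma}
\begin{proof}
Given $\underline R$, let $\theta_i$ attain the minimum in Lemma~\ref{lem:posture} for $z=B_i/R_i$, and let $\theta_i=0$ if $R_i=0$. By the Cauchy--Schwarz inequality,
\[
H=A(\theta)+B\sum_{i:R_i>0}\frac{v_i^2g_i^2}{R_i}\ \ge\ A(\theta)+\frac BR\ip vg^2 .
\]
Conversely, given $\theta$ and $\xi>0$, let $t=\ip vg$ and $R_i=R(v_ig_i+\xi)/(t+n\xi)$. Lemma~\ref{lem:posture} gives $H\le A(\theta)+xt(t+n\xi)$, which tends to $F(v,\theta)$ as $\xi\to0$. Since $f_1(z)=\min\{1,z\}$, the same proof works with $\{0,1\}$ in place of $\Theta$ when all $u_i=1$.
\end{proof}

For a finitely supported distribution $\pi$ on $\Theta^n$, define
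\[
M_\pi=\E_\pi\big[gg^{\top}\big],\qquad J(\pi)=\E_\pi A(\theta)+x\,\lambda_{\max}(M_\pi).
\]
The matrix $M_\pi$ is symmetric with non-negative entries, so it is a direct sum of irreducible blocks, possibly of size one. Joining the Perron vectors of these blocks gives a vector $p$ with strictly positive entries and $M_\pi p\le\lambda_{\max}(M_\pi)p$ coordinatewise. Let $\sigma_\pi$ be the following strategy for Red:
\[
\text{draw }\theta\sim\pi\text{ and play }R_i=R\,\frac{g_ip_i}{\ip gp}.
\]
If $\theta=0$, she plays an arbitrary fixed division.

\begin{lemma}\label{lem:red}
If Red plays $\sigma_\pi$, the expected payoff is at most $J(\pi)$.
\end{lemma}
\begin{proof}
Fix $\underline B$. Apply Lemma~\ref{lem:posture} on the fields with $\theta_i>0$, and bound the contribution of any other field by $w_i=w_ia_{u_i}(0)$. This gives
\[
H\le A(\theta)+\frac1R\sum_i\frac{B_i}{p_i}\,g_i\ip gp .
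\]
Now take expectations and use $\E_\pi[g_i\ip gp]=(M_\pi p)_i\le\lambda_{\max}(M_\pi)p_i$.
\end{proof}

\subsection{Solution of $\GLMS$}
We use the following theorem of Bohnenblust, Karlin and Shapley (1950). Let $X$ be a compact convex set of dimension $m$, let $Y$ be a compact subset of a Euclidean space, and let $\Phi:X\times Y\to\R$ be continuous, and concave in its first argument. Then some distribution $\pi$ on at most $m+1$ points of $Y$ satisfies
\[
\max_{b\in X}\E_{y\sim\pi}\Phi(b,y)=\max_{b\in X}\min_{y\in Y}\Phi(b,y).
\]

\begin{theorem}\label{thm:value}
Every game $\GLMS$ has a value, namely
\[
V=\max_v\min_{\theta\in\Theta^n}F(v,\theta)=\min_\pi\Big[\E_\pi A(\theta)+\frac BR\,\lambda_{\max}(M_\pi)\Big].
\]
For any maximiser $v$, the division $B_i=Bv_i^2$ is optimal for Blue. For any minimiser $\pi$, the strategy $\sigma_\pi$ is optimal for Red. Some minimiser has at most $n$ atoms.
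\end{theorem}
\begin{proof}
The shares $b_i=v_i^2$ range over a simplex of dimension $n-1$. In these variables,
\[
F=A(\theta)+x\sum_{i,j}g_ig_j\sqrt{b_ib_j}
\]
is continuous, and it is concave in $b$ because $g\ge0$. Since $M_\pi$ has non-negative entries, the maximum of $v^\top M_\pi v$ over non-negative unit vectors is $\lambda_{\max}(M_\pi)$. Hence
\[
J(\pi)=\max_v\E_\pi F(v,\theta)\ge\max_v\min_\theta F(v,\theta)
\]
for every $\pi$. By the quoted theorem, equality holds for some $\pi$ with at most $n$ atoms. Lemmas~\ref{lem:blue} and~\ref{lem:red} show that both players can guarantee this number.
\end{proof}

\begin{remark}[Comparison with known results]
If $\pi$ is a point mass, then $J(\pi)=\sum_iw_i[a_{u_i}(\theta_i)+x\theta_i^2]$, whose minimum is $U$. The known upper bound is thus the case of a single atom. Brethouwer et al.\ (2024) establish the existence of a value after bounding all $B_i$ and $R_i$ away from zero. Theorem~\ref{thm:value} needs no such restriction.
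\end{remark}

\subsection{Two explicit cases}

\begin{corollary}[Identical fields]\label{cor:identical}
If $w_i=1/n$ and $u_i=u$ for all $i$, then the even division is optimal for Blue and
\[
V=\min\left[\frac{n-1-j-k+ju/2+a_u(\theta)}n+x\Big(\frac{k+j\kappa+\theta}n\Big)^2\right].
\]
The minimum is over $\theta\in\Theta$ and integers $j,k\ge0$ with $j+k\le n-1$. If moreover $u=1$ and $x\ge1/2$, then
\begin{equation}\label{eq:identical}
V=1-\frac1{4x}+\frac x{n^2}\operatorname{dist}\Big(\frac n{2x},\mathbb Z\Big)^2 .
\end{equation}
\end{corollary}
\begin{proof}
As a function of the shares $b$, the guarantee $G$ is symmetric and is a minimum of concave functions. It is therefore largest at the even division, where
\[
F=\frac1n\sum_ia_u(\theta_i)+x\Big(\frac1n\sum_i\theta_i\Big)^2 .
\]
If two postures lie in $(0,\kappa)$, move them apart with their sum fixed until one reaches $0$ or $\kappa$. This does not increase $F$, since $a_u$ is concave on $[0,\kappa]$. So all postures but one may be taken in $\{0,\kappa,1\}$, which gives the first formula. For $u=1$, Lemma~\ref{lem:blue} gives $V=\min_{0\le k\le n}[1-k/n+xk^2/n^2]$. Completing the square yields \eqref{eq:identical}.
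\end{proof}

\begin{corollary}[Equal budgets and perfect scouts]\label{cor:partition}
If $B=R$ and all $u_i=1$, then $L=3/4$, $U=1$ and
\[
V=\frac34+\min_{S\subseteq\{1,\dots,n\}}\Big(\sum_{i\in S}w_i-\frac12\Big)^2 .
\]
Consequently, for rational worths written in binary, deciding whether $V=L$ is NP-hard.
\end{corollary}
\begin{proof}
For a set $S$, write $W=\sum_{i\in S}w_i$ and let $\mathbf 1_S$ be its indicator vector. Note that $1-W+W^2=3/4+(W-1/2)^2$.

\smallskip\noindent\textbf{Claim 1: Blue can secure at least the stated payoff.}
Take $v_i=\sqrt{w_i}$. Then $F(v,\mathbf 1_S)=1-W+W^2$ for every $S$, and Lemma~\ref{lem:blue} applies.

\smallskip\noindent\textbf{Claim 2: Red can hold Blue to the stated payoff.}
Take a minimising set $S$. Let $\pi$ give probability $1-W$ to $\mathbf 1_S$ and probability $W$ to $\mathbf 1_{S^c}$. The two corresponding vectors $g$ are orthogonal, with squared lengths $W$ and $1-W$. Hence $\lambda_{\max}(M_\pi)=W(1-W)$, and
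\[
J(\pi)=(1-W)^2+W^2+W(1-W)=1-W+W^2 .
\]

Finally, take worths proportional to given positive integers. Then $V=3/4$ exactly when these integers can be split into two sets of equal sum. This is the NP-complete problem \textsc{Partition} (Karp, 1972).
\end{proof}

\section{The multistage game: sharp bounds}\label{sec:bounds}
Since the exact value is hard to compute, it matters how close an explicit formula can get. We first express $F-L$ in a convenient form, then bound it from above, and finally construct an example that matches the bound. The results are collected in Theorem~\ref{thm:main}.

\subsection{The lower bound in terms of postures}
Call $0,\kappa,1$ the \emph{nodes} of $u$ if $u<\hat u$, and call $0,1$ its nodes if $u\ge\hat u$. Let $a_u^\dag$ be the function on $[0,1]$ that interpolates $a_u$ linearly between the nodes. Its slope is $-s_1$ on $[0,\kappa]$ and $-s_2$ on $[\kappa,1]$, so it is convex. Also $a^\dag_u\le a_u$ on $\Theta$, because $a_u$ is concave on $[0,\kappa]$ and $a_u^\dag(\kappa)=\bar u/2\le a_u(\kappa)$. Comparing the two slopes with $-2x\theta$ shows that
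\begin{equation}\label{eq:dag}
f_u^\dag(x)=\min_{\theta\in[0,1]}\,[a_u^\dag(\theta)+x\theta^2],
\end{equation}
and that the minimiser is the number $\theta_u^*(x)$ in Table~\ref{tab:dag}.

Write $\theta_i^*=\theta^*_{u_i}(x)$. If $\theta_i^*$ is a node of $u_i$, let $I_i=\{\theta_i^*\}$. Otherwise let $I_i$ be the closed interval between the two nodes adjacent to $\theta_i^*$. In the latter case $a_{u_i}^\dag$ has slope $-2x\theta_i^*$ on $I_i$. We record two facts:
\begin{equation}\label{eq:facts}
\theta_i^*\ge\min\Big\{\kappa,\frac1{2x}\Big\},\qquad \theta_i^*\,|I_i|\le\frac1{2x}.
\end{equation}
The first follows from the table, since $s_1\ge1$. The second holds because $a^\dag_{u_i}$ takes its values in $[0,1]$.

Extend $g$ to $[0,1]^n$ by the same formula, and put $g^*=g(\theta^*)$ and $\mu=\|g^*\|$. Define
\begin{align*}
e_i(\theta_i)&=a_{u_i}(\theta_i)-a_{u_i}^\dag(\theta_i^*)+2x\theta_i^*(\theta_i-\theta_i^*) &&(\theta_i\in\Theta),\\
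Q(v,\theta)&=\ip vg^2-2\ip{g^*}g+\mu^2 &&(\theta\in[0,1]^n).
\end{align*}

\begin{lemma}\label{lem:identity}
Each $e_i$ is non-negative and vanishes at the endpoints of $I_i$. For all $v$ and all $\theta\in\Theta^n$,
\begin{equation}\label{eq:identity}
F(v,\theta)=L+\sum_iw_ie_i(\theta_i)+xQ(v,\theta).
\end{equation}
For $v^*=g^*/\mu$ we have $Q(v^*,\theta)=\ip{g^*}{g-g^*}^2/\mu^2$. In particular $V\ge G(v^*)\ge L$.
\end{lemma}
\begin{proof}
Since $\theta_i^*$ is the minimiser in \eqref{eq:dag}, the line through $(\theta_i^*,a^\dag_{u_i}(\theta_i^*))$ with slope $-2x\theta_i^*$ lies below $a^\dag_{u_i}$ on $[0,1]$. It agrees with $a^\dag_{u_i}$ on $I_i$. The first statement follows, because $a_{u_i}\ge a^\dag_{u_i}$ with equality at the nodes. For \eqref{eq:identity}, add $xQ$ to the two equations
\[
L=\sum_iw_ia_{u_i}^\dag(\theta_i^*)+x\mu^2,\qquad
\sum_iw_ie_i(\theta_i)=A(\theta)-\sum_iw_ia^\dag_{u_i}(\theta_i^*)+2x\ip{g^*}g-2x\mu^2 .
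\]
The formula for $Q(v^*,\theta)$ follows by expanding the square.
\end{proof}

\subsection{Upper bound on the game value}
We must answer every division of Blue, including those far from $v^*$. We do so by solving a relaxed problem for Red and rounding one posture. Blue can make this rounding expensive by distorting his division, so we also keep track of what the distortion costs him. That cost is the term $(\mu-t)^2$ below.

\begin{lemma}\label{lem:round}
Suppose $G(v)>L$. Then there are a field $j$ and numbers $t>0$ and $\eta\ge0$ with
\begin{equation}\label{eq:round}
G(v)-L\le x\big[\eta^2-(\mu-t)^2\big]
\end{equation}
and
\begin{equation}\label{eq:three}
\eta\le t,\qquad \eta t\le\tfrac12w_j\theta_j^*|I_j|,\qquad t\ge\sqrt{w_j}\,\theta_j^* .
\end{equation}
\end{lemma}
\begin{proof}
Minimise $Q(v,\cdot)$ over the box $I_1\times\dots\times I_n$, and let $t\ge0$ be the value of $\ip vg$ at a minimiser. On the part of the box where $\ip vg=t$, the function $Q$ is affine. So some vertex $\theta$ of this polytope is a minimiser. The polytope is a box cut by one linear equation, so at most one coordinate $\theta_j$ is not an endpoint of its interval.

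The point $\theta^*$ lies in the box. The derivative of $Q$ at $\theta$ towards $\theta^*$ is therefore non-negative, which means $\ip{tv-g^*}{g^*-g}\ge0$. Since $\ip v{g^*}\le\mu$, this gives $\ip{g^*}g\ge t^2+\mu^2-t\mu$. Hence
\[
Q(v,\theta)\le-(\mu-t)^2 .
\]
If every coordinate of $\theta$ were an endpoint, Lemma~\ref{lem:identity} would give $G(v)\le L$. So exactly one coordinate $\theta_j$ is interior. The partial derivative of $Q$ in that coordinate vanishes, that is,
\begin{equation}\label{eq:foc}
tv_j=\sqrt{w_j}\,\theta_j^*>0 .
\end{equation}

Move $\theta_j$ to the nearest endpoint of $I_j$. Let $\delta$ be the distance moved, and put $\eta=v_j\sqrt{w_j}\,\delta$. In this coordinate $Q$ is a quadratic with leading coefficient $w_jv_j^2$, and it is stationary at $\theta_j$. It therefore increases by exactly $\eta^2$. The new point lies in $\Theta^n$ and all $e_i$ vanish there, so \eqref{eq:identity} gives \eqref{eq:round}.

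Since $\delta\le\theta_j$, we have $\eta\le v_jg_j\le t$. By \eqref{eq:foc} we have $\eta t=w_j\theta_j^*\delta$, and $\delta\le|I_j|/2$. The last inequality in \eqref{eq:three} follows from \eqref{eq:foc} and $v_j\le1$.
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
For every $v$ we have $G(v)\le L+\min\{\wm/4,\ x\wm^2/2\}$.
\end{lemma}
\begin{proof}
We may assume $G(v)>L$. Take $j,t,\eta$ from Lemma~\ref{lem:round} and write $w=w_j$. By \eqref{eq:three} and \eqref{eq:facts},
\begin{equation}\label{eq:etat}
\eta^2\le\eta t\le\frac w{4x}.
\end{equation}
With \eqref{eq:round}, this proves $G(v)-L\le w/4$. It remains to show that $\eta^2-(\mu-t)^2\le w^2/2$. We distinguish two cases according to the resource ratio.

\smallskip\noindent\textbf{Case 1: $B/R\ge\kappa$.}
By \eqref{eq:facts}, all $\theta_i^*$ are at least $1/(2x)$. Hence $\mu\ge1/(2x)$, and \eqref{eq:etat} gives $\eta t\le w\mu/2$. Put $\zeta=\eta/w$. If $\zeta\le1/2$, then $\eta^2\le w^2/4$ and we are done. Otherwise $\mu-t\ge(2\zeta-1)t\ge(2\zeta-1)\eta>0$, so
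\[
\eta^2-(\mu-t)^2\le\eta^2\big(1-(2\zeta-1)^2\big)=4\zeta^3(1-\zeta)\,w^2\le\frac{27}{64}\,w^2 .
\]

\smallskip\noindent\textbf{Case 2: $B/R\le\kappa$.}
Now all $\theta_i^*$ lie in $[\kappa,1]$, so
\[
\mu^2\ge w(\theta_j^*)^2+\frac{1-w}2\ge\frac{1+w}2\,(\theta_j^*)^2 .
\]
Write $t=\kappa\theta_j^*\tau$. By \eqref{eq:three} and $|I_j|\le1$, we have $\eta^2\le w^2/(2\tau^2)$ and $\tau^2\ge2w$. If $\tau\ge1$ we are done. If $\tau<1$, then
\[
\eta^2-\frac{w^2}2\le\frac{w^2(1-\tau^2)}{2\tau^2}\le\frac{w(1-\tau^2)}4
\]
and
\[
(\mu-t)^2\ge\frac{(\theta_j^*)^2}2\big(\sqrt{1+w}-\tau\big)^2\ge\frac14\big(\sqrt{1+w}-\tau\big)^2 .
\]
The identity $(\sqrt{1+w}-\tau)^2-w(1-\tau^2)=(1-\tau\sqrt{1+w})^2$ completes the proof.
\end{proof}

\subsection{A matching example}
With identical fields and perfect scouts, \eqref{eq:identical} gives a gap of at most $x\wm^2/4$. To approach twice that, we place a few perfectly scouted fields among many unscouted ones. We choose the budgets so that Red would like to attack a half-integer number of the scouted fields.

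\begin{lemma}\label{lem:example}
Let $k\ge2$ be an integer, $n=k^2$ and $x=k/(2k-1)$. Give every field worth $1/n$, and let $u_i=1$ on $k$ fields and $u_i=0$ on the others. Then
\[
V-L\ge\frac{k-1}{k+1}\cdot\frac x{2n^2}.
\]
\end{lemma}
\begin{proof}
We have $1/2<x\le2/3$. By Table~\ref{tab:dag}, $\theta_i^*$ equals $r:=1-1/(2k)$ on the scouted fields and $\kappa$ on the others. As $\kappa<r<1$, this gives $1/2\le\mu^2\le(1+1/k)/2$.

Let Blue play $v^*$, and fix $\theta\in\Theta^n$. On a scouted field, let $\theta_i'$ be a point of $\{0,1\}$ nearest to $\theta_i$. On the other fields let $\theta_i'=\kappa$. Put $d=\sum_i|\theta_i-\theta_i'|$.

On a scouted field, $e_i(\theta_i)=\theta_i(1-\theta_i)$. On the others, $e_i(\theta_i)=\sqrt2(1-x)(\kappa-\theta_i)$ for $\theta_i\le\kappa$, and $e_i(1)=\sqrt2x(1-\kappa)$. In every case $e_i(\theta_i)\ge|\theta_i-\theta_i'|/3$.

Since $kr=k-1/2$, the sum $\sum_i\theta_i^*(\theta_i'-\theta_i^*)$ is an odd multiple of $r/2$. Hence $n|\ip{g^*}{g-g^*}|\ge r/2-d$, and so $n^2\ip{g^*}{g-g^*}^2\ge r^2/4-d$. Lemma~\ref{lem:identity} now gives
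\[
F(v^*,\theta)-L\ge\frac d{3n}+\frac x{\mu^2n^2}\Big(\frac{r^2}4-d\Big)\ge\frac{xr^2}{4\mu^2n^2},
\]
where the last step uses $x/\mu^2\le4/3$ and $n\ge4$. Finally, $r^2\ge1-1/k$ and $4\mu^2\le2(1+1/k)$.
\end{proof}

\subsection{How far the known bounds can be improved}

\begin{theorem}\label{thm:main}
The value of every game $\GLMS$ satisfies
\[
L\le V\le L+\varepsilon,\qquad\text{where }\ \varepsilon=\min\Big\{\frac{\wm}4,\ \frac B{2R}\,\wm^2\Big\}.
\]
Neither the constant $1/4$ nor the constant $1/2$ can be lowered, even if all fields have the same worth and $n$ is required to be large. Moreover $U-V\le1/4$, and for every even $n$ there is a game with $n$ fields of equal worth that attains equality.
\end{theorem}
\begin{proof}
The bounds on $V$ follow from Theorem~\ref{thm:value} and Lemmas~\ref{lem:identity} and~\ref{lem:upper}. For $n$ identical fields with $u=1$ and $x=n$, formula \eqref{eq:identical} gives $V=1$, while $L=1-1/(4n)$. So $1/4$ is optimal for every $n$. Letting $k\to\infty$ in Lemma~\ref{lem:example} shows that $1/2$ is optimal.

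Applied to a single field, the bound on $V$ gives $f_u(x)-f_u^\dag(x)\le1/4$. Summing over the fields yields $U-V\le U-L\le1/4$. By Corollary~\ref{cor:partition}, equality holds for an even number of identical fields with $u=1$ and $B=R$.
\end{proof}

\begin{remark}[Comparison with known results]
Under $v^*$, Blue's shares are proportional to $w_i(\theta_i^*)^2=w_i(f^\dag_{u_i})'(x)$. This is the division that Brethouwer et al.\ (2024) derived for their convexified game. Theorem~\ref{thm:main} shows that it is $\varepsilon$-optimal in the original game, for all parameters.
\end{remark}

\section{Measuring information versus strength}\label{sec:measure}
Theorem~\ref{thm:main} lets us transfer properties of $L$ to the value. Let $h(\theta)=\kappa\theta$ on $[0,\kappa]$ and $h(\theta)=(1-\theta)/\hat u$ on $[\kappa,1]$. Comparing values at $0$, $\kappa$ and $1$ shows that
\begin{equation}\label{eq:h}
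a_u^\dag=a_0^\dag+\bar u\,h .
\end{equation}

\subsection{The limits of information}

\begin{corollary}\label{cor:limits}
In every game $\GLMS$ the following hold, with $\varepsilon$ as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[i)] Replacing each $u_i$ by $\min\{u_i,2-\sqrt2\}$ changes the value by at most $\varepsilon$.
\item[ii)] Let $V_2=f_0(2B/R)$ be the value without scouts when Blue's budget is doubled. Then $V\le V_2+\varepsilon$. If all $u_i\ge2-\sqrt2$, then also $V\ge V_2$.
\end{itemize}
\end{corollary}
\begin{proof}
The bound $L$ depends on $u_i$ only through $\bar u_i$, which gives i). Since $f_0^\dag=f_0$, the bounds $L$ and $U$ agree when there are no scouts, so $V_2$ is as stated. By \eqref{eq:dag} and \eqref{eq:h}, $f_u^\dag(x)$ is non-decreasing in $u$. Table~\ref{tab:dag} gives $f^\dag_u(x)=f_0(2x)$ for $u\ge\hat u$. This proves ii).
\end{proof}

The threshold $2-\sqrt2$ cannot be lowered. For $u<\hat u$ we have $f_u^\dag(1)=1-(2-u)^2/8<3/4=f_1^\dag(1)$, and this loss does not shrink with the fields.

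\subsection{Optimising information versus strength}
In the weapons mix problem of Brethouwer et al.\ (2024), $R=1$ and Blue spends a budget $D>0$ on resources at price $1$ and on information at price $c>0$. They treat one field, and propose optimising $u_1,\dots,u_n$ as future work. We let Blue choose $B$ and all $u_i$, publicly and before the game, subject to
\[
B+c\sum_iw_iu_i\le D .
\]
The ratio $h(\theta)/\theta^2$ decreases strictly from $\infty$ to $0$ on $(0,1]$. Let $\theta_c$ be the point where it equals $c$. Then $\theta_c=\kappa/c$ for $c\ge1$, and $\theta_c=2/(1+\sqrt{1+4c\hat u})\in(\kappa,1)$ for $c<1$.

\begin{corollary}\label{cor:mix}
Let
\[
u^*=\begin{cases}
\min\big\{\hat u,\ \max\{0,\ 2D/c-2\}\big\} & c\ge1,\\[1mm]
\min\big\{\hat u,\ D\big/\big(c+\tfrac1{2\hat u\theta_c}\big)\big\} & c<1.
\end{cases}
\]
The choice $u_1=\dots=u_n=u^*$ and $B=B^*:=D-cu^*$ gives a value within $\min\{\wm/4,\,D\wm^2/2\}$ of the best attainable.
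\end{corollary}
\begin{proof}
Every feasible choice has $B\le D$, so by Theorem~\ref{thm:main} it suffices to show that the stated choice maximises $L$. Let $\theta=\theta^*_{u^*}(B^*)$. For any feasible choice put $y=\sum_iw_i\bar u_i\in[0,\hat u]$, so that $B\le D-cy$. By \eqref{eq:dag} and \eqref{eq:h},
\[
L\le a_0^\dag(\theta)+D\theta^2+y\big(h(\theta)-c\theta^2\big),
\]
with equality for the stated choice. We check from Table~\ref{tab:dag} that $y=u^*$ maximises the right-hand side.

If $u^*=0$, then $c\ge\max\{1,D\}$, and $\theta=\min\{\kappa,\kappa/D\}\ge\theta_c$. The coefficient of $y$ is then at most $0$.

If $0<u^*<\hat u$, then $B^*=c(2-u^*)/2$ for $c\ge1$ and $B^*=u^*/(2\hat u\theta_c)$ for $c<1$. In both cases $\theta=\theta_c$, and the coefficient is $0$.

If $u^*=\hat u$, then $B^*\ge1/(2\theta_c)$, and $\theta=1/(2B^*)\le\theta_c$. The coefficient is then at least $0$.
\end{proof}

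\section{Interpretation}\label{sec:interpretation}

\subsubsection*{Efficient strategies against scouts}
A scout tells Blue what Red does on a field, but it does not let him move resources between fields. Red exploits this by randomising her division. With equal budgets and perfect scouts, she splits the fields into two groups of nearly equal worth and sends everything to one of them at random. Blue never needs to randomise his division.

\subsubsection*{The value of information}
On one field, perfect scouts and equal budgets give Blue a certain win, which no finite budget achieves without scouts. On many small fields, the same scouts are worth a factor of two in strength.

The threshold $2-\sqrt2$ has a simple origin. Posture $\kappa$ carries the fixed cost $u/2$ for Red. With many fields she can reach the same average posture by playing deterministically on a fraction $\kappa$ of them and abandoning the rest, at fixed cost $1-\kappa$. This alternative does not depend on the scouts at all, and it is cheaper exactly when $u>2-\sqrt2$.

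The weapons mix changes accordingly. On one field, Blue can secure a win by buying perfect information once $D\ge1+c$. The nearly optimal mix of Corollary~\ref{cor:mix} never buys a detection probability above $2-\sqrt2\approx0.586$, whatever the budget and the price.

\section{Discussion}\label{sec:discussion}
We determined the value of the multistage General Lotto game with Scouts and located it between the two known bounds. The lower bound is accurate to second order in the largest worth, whereas the error of the upper bound can persist as the fields become small.

\subsection{Discussion of the model and results}
Our results concern the payoff $H$ of Brethouwer et al.\ (2024), in which the budgets $B_i$ and $R_i$ are fixed and known when the second stage begins. They do not cover a game in which Blue may move resources between fields after scouting. The statements of Section~\ref{sec:measure} hold for all worths, but they are informative only when no field is dominant. The hardness in Corollary~\ref{cor:partition} concerns the exact value and does not rule out efficient approximation.

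\subsection{Future work}
Lemma~\ref{lem:example} uses two different detection probabilities. When all $u_i$ are equal, \eqref{eq:identical} and Theorem~\ref{thm:main} place the best constant in front of $(B/R)\wm^2$ between $1/4$ and $1/2$, and we have not determined it. It would also be interesting to let Blue hold back a mobile reserve, and to find how large it must be before information regains its single-field value.

\end{document}
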